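\documentclass[a4paper,10pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\Pt}{\mathscr{P}}
\newcommand{\XX}{\mathscr{X}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\df}{\stackrel{\rm def}{=}}
\newcommand{\tri}{\hfill\ensuremath{\triangleright}}

\begin{document}
\title{About the exact convergence rate of generalized Markov modulated Poisson processes with Pareto-type intensities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized Markov modulated Poisson process is a finite family of flows whose intensities depend on the vector $x$ of all their ages. We consider heavy flows, with intensities $a_i(x)/(1+x_i)$, possibly together with Poisson-like flows. The coefficients are bounded, satisfy a positivity condition, and stabilize at a power rate as the ages of the heavy flows grow. Freezing a set $S$ of heavy flows at infinite age gives a smaller system. We find a necessary and sufficient condition for all these systems, including the original one, to have stationary distributions. Under this condition the total variation distance to stationarity is asymptotically $Kt^{1-\kappa}(\ln t)^{\ell-1}$, with the same $K>0$ for all initial states. Here $\kappa$ is the minimum, over non-empty $S$, of the stationary mean of $\sum_{i\in S}a_i$ in the frozen system, and $\ell$ is the length of the longest chain of minimizing sets. We also determine which pairs $(\kappa,\ell)$ occur.

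\medskip
\noindent{\bf keywords:} Markov modulated Poisson process; dependent renewal flows; ergodicity; polynomial convergence rate; averaging; coupling method.
\end{abstract}

\section{Introduction}

In a Markov modulated Poisson process (MMPP), one process drives the intensity of another, and there is no influence in the opposite direction. Zverkina \cite{Z20} proposed a generalization in which $m$ flows of events modulate each other. Its state $X_t=(X_t^{(1)},\ldots,X_t^{(m)})$ is the vector of backward renewal times, or \emph{ages}, and flow $i$ is renewed with intensity $\lambda_i(X_t)$.

In \cite{Z20} the intensities have a lower bound $\lambda_i(x)\ge\varphi(x_i)$, and the exponent in the estimate of the convergence rate comes from $\varphi$ alone. Such an estimate treats every flow as if the other flows always kept its intensity at the lowest level. We ask: \emph{what is the true rate, and how does it depend on the modulation?}

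We answer this for intensities of the form $a_i(x)/(1+x_i)$, where the coefficients $a_i$ are bounded, non-degenerate, and stabilize at a power rate at large ages. Poisson-like flows may also be present.

The idea is as follows. Convergence is slow because of very long periods without renewal. During such a period of flow $i$, the other flows reach an equilibrium, so one expects that only the mean of $a_i$ matters. But several flows can grow old together, and each of them can lower the intensities of the others. A long period of a whole group may then be more probable than a long period of one flow among young ones. So all groups have to be compared.

Our aim is to make this exact. We attach an index $k(S)$ to every group $S$, by averaging over the system in which this group is frozen at infinite age. Theorem \ref{T1} says when all frozen systems have stationary distributions. In that case Theorem \ref{T2} gives
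\[
\|\Pt_t^x-\pi\|\sim K\,\frac{(\ln t)^{\ell-1}}{t^{\kappa-1}},\qquad \kappa=\min_S k(S),
\]
where $\Pt^x_t$ is the distribution of $X_t$ given $X_0=x$, $\pi$ is the stationary distribution, and $\ell$ is the largest number of nested minimizing groups. If the modulation goes in one direction only, then all minimizing groups are single flows and $\ell=1$. Thus the groups and the logarithms come from the feedback introduced in \cite{Z20}.

\section{Some preliminary considerations}

Let $\zeta$ be a random variable with intensity (hazard rate) $\varphi$. The paper \cite{Z20} outlines a coupling argument which gives the rate $O(t^{1-k})$ if $\EE\,\zeta^k<\infty$, $k\ge2$. It rests on a generalization \cite{KZ19} of Lorden's inequality \cite{L}; this approach is continued in \cite{Z21,KZ25}. Veretennikov \cite{V} studied polynomial recurrence of a two-element reliability system with intensities between $\gamma/(1+x_i)$ and a constant. These works give upper bounds in terms of envelopes of the intensities. They do not need our regularity assumptions, and \cite{Z20,KZ19,Z21,KZ25} also allow atoms, which we exclude.

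Several ideas used below are known in other settings. Frozen systems are analogues of the induced chains for random walks in orthants \cite{FMM}. Averaging of coefficients of order $1/x$ over a fast component appears in \cite{GW}; see also \cite{HS}. A dominant set of heavy-tailed flows governs the tail of a fluid queue in \cite{ZBM}, where the flows are independent and the set is selected by an overload condition. Chains of classes with the same eigenvalue produce polynomial factors in the powers of a non-negative matrix \cite{R}. The role of an integrated tail as the leading error term is classical in renewal theory; see \cite{Rog,Sar}.

\subsection{Notations and assumptions}

Let $I=\{1,\ldots,m\}$. The flows from a set $H\subseteq I$ are called \emph{heavy}, and the others are called \emph{light}. We allow heavy flows to have infinite age, and put $\overline\XX\df[0,\infty]^H\times[0,\infty)^{I\setminus H}$. The intensities are
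\[
\lambda_i(x)=\frac{a_i(x)}{1+x_i}\quad(i\in H),\qquad \lambda_i(x)=a_i(x)\quad(i\notin H),
\]
where the $a_i$ are Borel functions on $\overline\XX$. All ages grow at unit speed, and with intensity $\lambda_i(x)$ the state $x$ jumps to the state $x_{[i]}$, in which $x_i$ is replaced by $0$. For $S\subseteq H$, let $x^S$ be the state in which all $x_j$, $j\in S$, are replaced by $\infty$.

\medskip
\noindent{\bf Assumptions.} There are constants $\beta,\gamma,L>0$, $T\ge0$, $\delta\in(0,1]$ and a Borel function $\varphi\ge 0$, positive a.e.\ on $(T,\infty)$, such that for all $x\in\overline\XX$:
\begin{enumerate}
\item $0\le a_i(x)\le\beta$ for all $i\in I$;
\item $\lambda_i(x)\ge\varphi(x_i)$ if $i\in H$ and $x_i<\infty$, and $\lambda_i(x)\ge\gamma$ if $i\notin H$ and $x_i>T$;
\item $|a_i(x)-a_i(x^{\{j\}})|\le L(1+x_j)^{-\delta}$ for all $i\in I$, $j\in H$. \tri
\end{enumerate}

These assumptions are in force throughout. No continuity at finite ages is required, and the interaction need not be weak.

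Unless stated otherwise, the initial state belongs to $\XX\df[0,\infty)^m$. For probability measures we write $\|\mu-\nu\|\df\sup_B|\mu(B)-\nu(B)|$. Let $W_i$ be the first renewal time of flow $i$, and put
\begin{gather*}
Z_t\df\{j\in H:W_j>t\},\qquad q_A(x,t)\df\PP_x\{Z_t\supseteq A\},\qquad q_i\df q_{\{i\}},\\
\sigma\df\max_{j\in H}W_j,\qquad M(x)\df1+\max\{x_j:\ j\in H,\ x_j<\infty\},
\end{gather*}
with $\max\emptyset=0$. Note that $M(X_t)\le M(X_0)+t$. The letter $C$ denotes finite constants which do not depend on time or on the initial state.

\subsection{Frozen systems and main results}

\begin{definition}[Frozen system]
For $S\subseteq H$, the frozen system $X^S$ is our process on the invariant set $\XX_S\df\{x^S:x\in\XX\}$. If it has a stationary distribution $\pi_S$, we define the indices
\[
k_i(S)\df\int a_i\dd\pi_S\quad(i\in S),\qquad k(S)\df\sum_{i\in S}k_i(S).
\]
We write $\pi\df\pi_\emptyset$. The process $X$ is \emph{completely ergodic} if $\pi_S$ exists for every $S\subseteq H$. \tri
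\end{definition}

In $X^S$ the flows from $S$ are never renewed. The remaining flows form a system which satisfies Assumptions 1--3, with heavy flows $H\setminus S$. (For $S=I$ its state space is one point.) So everything proved for $X$ applies to $X^S$. In particular, $\pi_S$ is unique by Lemma \ref{minor} below.

\begin{theorem}\label{T1}
Let Assumptions 1--3 hold. Then $\pi_H$ exists. Let $S\subseteq H$, and suppose that $\pi_{S'}$ exists whenever $S\subsetneq S'\subseteq H$. Then $\pi_S$ exists if and only if
\[
k_i(S\cup\{i\})>1\quad\text{for all } i\in H\setminus S,
\]
and in this case $X^S$ converges to $\pi_S$ in total variation from every initial state. \tri
\end{theorem}

So complete ergodicity can be checked by going down from $H$, and it means that all the indices $k_i(S)$ exceed $1$.

\begin{theorem}\label{T2}
Let Assumptions 1--3 hold, let $H\ne\emptyset$, and let $X$ be completely ergodic. Put $\kappa\df\min\{k(S):\emptyset\ne S\subseteq H\}$. Let $\ell$ be the largest length of a chain $S_1\subsetneq\dots\subsetneq S_\ell$ of non-empty sets with $k(S_1)=\dots=k(S_\ell)=\kappa$. Then there is $K\in(0,\infty)$ such that for every $x\in\XX$
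\[
\lim_{t\to\infty}\frac{t^{\kappa-1}}{(\ln t)^{\ell-1}}\,\|\Pt^x_t-\pi\|=K.
\]
The constant $K$ is given by formula \eqref{K}. \tri
\end{theorem}

The moment condition of \cite{Z20} is sufficient for complete ergodicity.

\begin{corollary}\label{C1}
Let Assumptions 1--3 hold, and let $\zeta$ have intensity $\varphi$. If $\EE\,\zeta^k<\infty$ for some $k\ge1$, then $X$ is completely ergodic and all indices $k_i(S)$ exceed $k$. \tri
\end{corollary}

\begin{proof}
Let $x\in\overline\XX$ and $x_i=\infty$. By Assumptions 2 and 3, $(1+s)\varphi(s)\le a_i(x)+L(1+s)^{-\delta}$ for all $s$. Hence $\PP\{\zeta>s\}\ge e^{-L/\delta}(1+s)^{-a_i(x)}$, and so $a_i(x)>k$. Now apply Theorem \ref{T1}, going down from $H$.
\end{proof}

\subsection{Some elementary facts}

The intensities are bounded, so $X$ can be constructed by thinning $m$ independent Poisson random measures. It is a strong Markov process, and two flows are never renewed simultaneously (see, e.g., \cite{D}). Decomposition by the last renewal of flow $i$ gives
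\begin{equation}\label{last}
\PP_x\{W_i\le t,\ X_t\in B\}=\int_0^t\!\!\int\lambda_i(y)\,\PP_{y_{[i]}}\{W_i>v,\ X_v\in B\}\,\Pt^x_{t-v}(\mathrm dy)\dd v.
\end{equation}
If $\pi$ is stationary, then $\PP_\pi\{W_i>t\}\le\pi\{x_i\ge t\}\to0$, and \eqref{last} implies
\begin{equation}\label{palm}
\pi(B)=\int_0^\infty\!\!\int\lambda_i(y)\,\PP_{y_{[i]}}\{W_i>v,\ X_v\in B\}\,\pi(\mathrm dy)\dd v.
\end{equation}

\begin{lemma}\label{freeze}
Let $S\subseteq H$, $r\ge1$, and $1+x_j\ge r$ for all $j\in S$. The process $X$ started at $x$ and the frozen process $Y$ started at $x^S$ can be coupled so that, outside an event of probability at most $Cwr^{-\delta}$, they have the same renewals on $[0,w]$ and $|a_i(X_u)-a_i(Y_u)|\le Cr^{-\delta}$ for all $i\in I$, $u\le w$. \tri
\end{lemma}

\begin{proof}
Use the same Poisson measures for both processes. As long as the renewals agree, $Y_u=(X_u)^S$, and $|a_i(X_u)-a_i(Y_u)|\le mLr^{-\delta}$ by Assumption 3. The intensities then differ by at most $mLr^{-\delta}$ for $i\notin S$, and by at most $\beta/r$ for $i\in S$.
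\end{proof}

\begin{lemma}\label{minor}
Let $t_0\df2T+2$, and let $\nu$ be the uniform distribution on $(0,1)^m$. For every $R\ge1$ there is $c_R>0$ such that $\Pt^x_{t_0}\ge c_R\nu$ whenever $M(x)\le R$. There is at most one stationary distribution. \tri
\end{lemma}

\begin{proof}
Keep only the paths on $[0,t_0]$ in which every flow $i$ has exactly two renewals, at times $u_i\in(T,T+1)$ and $v_i\in(2T+1,2T+2)$. The density of such a path is at least $e^{-m\beta t_0}$ times the product of the intensities at the renewal times. So the distribution of $(v_1,\dots,v_m)$ has a density not less than
\[
e^{-m\beta t_0}\gamma^{2(m-|H|)}\prod_{i\in H}f(x_i,v_i),\qquad f(z,v)\df\int_T^{T+1}\varphi(z+u)\varphi(v-u)\dd u.
\]
If $H\ne\emptyset$, then $\varphi\le\beta$. Hence $f$ is continuous, by continuity of translations in $L^1_{\rm loc}$. It is positive on the compact set $[0,R]\times[2T+1,2T+2]$. Since $X^{(i)}_{t_0}=t_0-v_i$, the first statement follows.

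If there were two stationary distributions, the positive and negative parts of their difference would be non-zero, invariant and mutually singular. But each of them would dominate a positive multiple of $\nu$.
\end{proof}

\section{A Lorden-type inequality and the coupling method}

In this section we suppose that for some $\alpha>1$
\begin{equation}\label{surv}
q_i(x,t)\le C\Bigl(\frac{1+x_i}{1+x_i+t}\Bigr)^{\alpha}\qquad(i\in H,\ x\in\XX,\ t\ge0).
\end{equation}
In particular,
\begin{equation}\label{sig}
\PP_x\{\sigma>uM(x)\}\le C(1+u)^{-\alpha}.
\end{equation}
The next lemma plays the role which Lorden's inequality has in \cite{Z20}.

\begin{lemma}\label{lorden}
If \eqref{surv} holds, then for all $x\in\XX$, $t\ge0$, $s\ge1$ and $i\in H$
\begin{gather}
\PP_x\{W_i\le t,\ 1+X^{(i)}_t>s\}\le Cs^{1-\alpha},\label{age}\\
\PP_x\{M(X_t)>s\}\le\PP_x\{\sigma>\max(t,\,s-M(x))\}+Cs^{1-\alpha}.\label{ageM}
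\end{gather}
\end{lemma}

\begin{proof}
By \eqref{last} and \eqref{surv}, the left side of \eqref{age} is at most $C\beta\int_{s-1}^\infty(1+v)^{-\alpha}\dd v$. This bounds the probability of $\{M(X_t)>s,\ \sigma\le t\}$. On the event $\{M(X_t)>s,\ \sigma>t\}$ we have $t>s-M(x)$. This gives \eqref{ageM}.
\end{proof}

The proof of the following lemma adapts the argument of \cite{HM} to steps whose length depends on the state.

\begin{lemma}\label{couple}
Let \eqref{surv} hold, and let $p>0$ be such that $\sup_x\PP_x\{\sigma>uM(x)\}=o(u^{-p})$ as $u\to\infty$. Then
\begin{equation}\label{cpl}
\|\Pt_t^x-\Pt_t^y\|\le C\Bigl(\frac{\max(M(x),M(y))}{t}\Bigr)^p\qquad(x,y\in\XX,\ t>0).
\end{equation}
\end{lemma}

\begin{proof}
Let $x\ne y$ and $r=\max(M(x),M(y))$. By \eqref{ageM} with $s=\sqrt r$,
\[
\EE_xM(X_{ur})^p\le r^{p/2}+(1+u)^pr^p\bigl(\PP_x\{\sigma>uM(x)\}+Cr^{(1-\alpha)/2}\bigr).
\]
Choose first $u$ and then $R\ge1$, independently of $x,y$, so that the right side is at most $r^p/4$ when $r>R$. The same bound then holds for the initial state $y$.

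Put $s=ur$ if $r>R$, and $s=t_0$ if $r\le R$. Then $s\le C_1r$ with $C_1=\max(u,t_0)$. Let $(\xi,\xi')$ be a maximal coupling of $\Pt_s^x$ and $\Pt_s^y$. Define
\[
V(x,y)\df\bigl(\max(M(x),M(y))^p+D\bigr)\mathbf 1\{x\ne y\}.
\]
If $r>R$, then $\EE\, V(\xi,\xi')\le r^p/2+D$. If $r\le R$, then Lemma \ref{minor} gives
\[
\EE\, V(\xi,\xi')\le(1-c_R)\bigl((R+t_0)^p+D\bigr)\le(1-c_R/2)D,
\]
provided that the constant $D$ is large enough. So $\EE\, V(\xi,\xi')\le\rho V(x,y)$ with a constant $\rho<1$.

Take $\eta\in(0,1)$ with $\rho'\df\rho(1-\eta)^{-p}<1$. Let $\Gamma_N\le N^p$ be the supremum of the ratio $t^p\|\Pt_t^x-\Pt_t^y\|/V(x,y)$ over $t\le N$ and $x\ne y$. If $t<s/\eta$, the ratio is at most $(C_1/\eta)^p$. If $s/\eta\le t\le N$, the Markov property gives
\[
\|\Pt_t^x-\Pt_t^y\|\le\Gamma_N(t-s)^{-p}\,\EE\, V(\xi,\xi')\le\rho'\,\Gamma_Nt^{-p}V(x,y).
\]
Thus $\Gamma_N\le\max\{(C_1/\eta)^p,\rho'\Gamma_N\}$, and hence $\Gamma_N\le(C_1/\eta)^p$ for all $N$.
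\end{proof}

\section{Ergodicity of the multi-dimensional process}

We shall use the following condition.

\medskip
\noindent{\bf Condition (E).} \emph{For every non-empty $S\subseteq H$, the distribution $\pi_S$ exists and $k_i(S)>1$ for all $i\in S$.} \tri

\medskip
If $X$ satisfies (E), then so does every $X^S$, because the indices of $X^S$ are the numbers $k_i(S\cup S')$ with $i\in S'\subseteq H\setminus S$.

\subsection{The sufficient condition}

\begin{proposition}\label{P1}
Let (E) hold. Then \eqref{surv} holds for every $\alpha>1$ which is less than all the indices $k_i(S)$. The distribution $\pi$ exists, and for some $c>0$
\begin{equation}\label{rough}
\|\Pt_t^x-\pi\|\le C\bigl(M(x)/t+t^{-c}\bigr)\qquad(x\in\XX,\ t\ge1).
\end{equation}
\end{proposition}

\begin{proof}
We use induction on $|H|$. If $H=\emptyset$, then $M\equiv1$, and Lemma \ref{minor} is Doeblin's condition, which gives uniform exponential convergence. Now let $H\ne\emptyset$. By the induction hypothesis, \eqref{rough} holds for all $X^S$ with $S\ne\emptyset$.

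\emph{Step 1: proof of \eqref{surv}.} Choose $\eta>0$ such that all the indices $k_i(S)$ exceed $\alpha+3\eta$. We define numbers $1=R_0<R_1<\dots<R_m$ and $w_0,\dots,w_{m-1}\ge1$. Given $R_n$, use \eqref{rough} for the frozen systems to choose $w_n$ such that
\[
\EE_y\int_0^{w_n}a_i(X_u)\dd u\ge(\alpha+2\eta)w_n\qquad(i\in S\subseteq H,\ y\in\XX_S,\ M(y)\le R_n).
\]
Suppose that $i\in S$ and that $x\in\XX$ satisfies
\begin{equation}\label{gap}
1+x_j>R_{n+1}\ \ (j\in S),\qquad 1+x_j\le R_n\ \ (j\in H\setminus S).
\end{equation}
By Lemma \ref{freeze}, we can choose $R_{n+1}$ so large that for all such $i,S,x$
\[
\PP_x\{W_i\le w_n\}=\EE_x\int_0^{w_n}\frac{a_i(X_u)\mathbf 1\{W_i>u\}}{1+x_i+u}\dd u\ge\frac{(\alpha+\eta)w_n}{1+x_i+w_n}\ge\frac{\alpha w_n}{1+x_i}.
\]
Since $1-\alpha z\le(1+z)^{-\alpha}$, it follows that
\begin{equation}\label{step}
(1+x_i+w_n)^\alpha\, q_i(x,w_n)\le(1+x_i)^\alpha.
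\end{equation}

Now fix $i\in H$, and let $x$ be any state with $1+x_i>R_m$. At least one of the $m$ intervals $(R_n,R_{n+1}]$ contains none of the numbers $1+x_j$, $j\in H\setminus\{i\}$. For the first such $n$, \eqref{gap} holds with some $S\ni i$; put $w(x)\df w_n$. Define $\tau_0=0$ and $\tau_{l+1}=\tau_l+w(X_{\tau_l})$ while $W_i>\tau_l$, and use steps of length $1$ afterwards. By \eqref{step}, the sequence $(1+x_i+\tau_l)^\alpha\mathbf 1\{W_i>\tau_l\}$ is a supermartingale.

Let $\bar w=\max_nw_n$ and $t\ge\bar w$. Stop at the first $\tau_l>t-\bar w$; then $\tau_l\le t$ and $l\le t$. We obtain $(1+x_i+t-\bar w)^\alpha q_i(x,t)\le(1+x_i)^\alpha$. This gives \eqref{surv} when $1+x_i>R_m$, since for bounded $t$ the estimate is trivial. For the other states, apply the Markov property at time $R_m$.

\emph{Step 2: convergence.} By \eqref{sig}, Lemma \ref{couple} applies with $p=1$. By \eqref{ageM}, $\sup_u\PP_x\{M(X_u)>s\}\to0$ as $s\to\infty$. Therefore
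\[
\sup_{u\ge0}\|\Pt^x_{t+u}-\Pt^x_t\|\le\sup_{u\ge0}\EE_x\min\Bigl\{1,\,C\,\frac{M(x)+M(X_u)}t\Bigr\}\to0\qquad(t\to\infty).
\]
So $\Pt_t^x$ converges in total variation, and the limit $\pi$ is stationary. Letting $t\to\infty$ in \eqref{ageM}, we get
\begin{equation}\label{pitail}
\pi\{M>s\}\le Cs^{1-\alpha}.
\end{equation}
To obtain \eqref{rough}, integrate \eqref{cpl} with respect to $\pi(\mathrm dy)$ over $\{M\le\sqrt t\}$, and use \eqref{pitail} for the complement.
\end{proof}

From now on, under (E), we fix one $\alpha$ as in Proposition \ref{P1}.

\subsection{Long periods of a group of flows}

\begin{lemma}[Averaging]\label{aver}
Let (E) hold. There is $c_0\in(0,1)$ such that for all $x\in\XX$, $t>0$ and $i\in S\subseteq H$
\[
\bigl|\EE_x\bigl[(a_i(X_t)-k_i(S))\,\mathbf 1\{Z_t=S\}\bigr]\bigr|\le Ct^{-c_0}.
\]
\end{lemma}

\begin{proof}
We may assume that $t\ge4$. Put $w=t^{\delta/2}$ and $s=t-w\ge t/2$. The flows from $Z_s$ have ages at least $t/2$ at time $s$, so $\PP_x\{Z_t\ne Z_s\}\le Cw/t$. With this error we replace $\{Z_t=S\}$ by $\{Z_s=S\}$.

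On the latter event put $y=(X_s)^S$. By Lemma \ref{freeze}, the conditional mean of $a_i(X_t)$, given the past up to time $s$, differs from $\EE_y\,a_i(X_w)$ by at most $Cwt^{-\delta}=Ct^{-\delta/2}$. By \eqref{age},
\[
\PP_x\{Z_s=S,\ M(y)>\sqrt w\}\le Cw^{(1-\alpha)/2}.
\]
If $M(y)\le\sqrt w$, then \eqref{rough} for $X^S$ gives $|\EE_y\,a_i(X_w)-k_i(S)|\le C(w^{-1/2}+w^{-c})$. All the errors are negative powers of $t$.
\end{proof}

This lemma suggests that, in logarithmic time, the set of old flows behaves like a Markov chain which jumps from $S$ to $S\setminus\{i\}$ at rate $k_i(S)$. Fix a non-empty $A\subseteq H$, and kill this chain when it loses an element of $A$. Its generator $G$ is a matrix indexed by the sets $S$ with $A\subseteq S\subseteq H$. The non-zero entries are
\[
G(S,S)=-k(S),\qquad G(S,S\setminus\{i\})=k_i(S)\quad(i\in S\setminus A).
\]
Let $\kappa_A$ be the minimum of $k(S)$ over these sets, and let $\ell_A$ be the largest length of a chain of these sets on which the minimum is attained. Put
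\[
h_A(t)\df t^{-\kappa_A}(1+\ln t)^{\ell_A-1}\quad(t\ge1),\qquad g(u)\df h_A(e^u).
\]

\begin{lemma}\label{matrix}
Under (E), the limit $\Pi\df\lim_{u\to\infty}e^{uG}/g(u)$ exists, and its row with index $H$ is non-zero. Moreover, $\Pi e^{sG}=e^{-\kappa_As}\Pi$. \tri
\end{lemma}

\begin{proof}
The entry $e^{uG}(S,S')$ is a sum over the paths $S=S_0\supset\dots\supset S_n=S'$ in which one element is removed at each step. Each term is a positive constant times the convolution of the functions $e^{-k(S_0)u},\dots,e^{-k(S_n)u}$.

If the path contains $d\ge1$ minimizing sets, this convolution is asymptotic to a positive multiple of $u^{d-1}e^{-\kappa_Au}$. If it contains none, the convolution is $o(e^{-\kappa_Au})$. Always $d\le\ell_A$, and a longest chain lies on some path starting at $H$. The last statement follows from $g(u+s)/g(u)\to e^{-\kappa_As}$.
\end{proof}

The error in Lemma \ref{aver} is much larger than $q_A(x,t)$, so the lemma cannot be applied from time $0$. We apply it from a moving time of order $t^\theta$, with $\theta$ close to $1$. This turns the absolute error into a small relative one.

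\begin{proposition}\label{P2}
Let (E) hold and $\emptyset\ne A\subseteq H$. Then for all $x\in\XX$
\begin{gather}
q_A(x,t)\le C\,h_A\bigl(1+t/M(x)\bigr)\qquad(t\ge0),\label{qup}\\
\lim_{t\to\infty}q_A(x,t)/h_A(t)\quad\text{exists and belongs to }(0,\infty).\label{qlim}
\end{gather}
\end{proposition}

\begin{proof}
Choose $\theta\in[1/2,1)$ with
\begin{equation}\label{theta}
m\beta(1-\theta)<\min(c_0,\alpha-1).
\end{equation}
Put $r=M(x)$ and $t(u)\df r(e^u-1)$. Fix an integer $N\ge0$. The event $F\df\{Z_{t(N)}=H\}$ has positive probability; let $\PP'\df\PP_x\{\,\cdot\mid F\}$, with expectation $\EE'$. For $N=0$ we have $\PP'=\PP_x$. Large $N$ will be needed only to show that the limit is positive. The constants below do not depend on $x$ or $N$.

Let $E_u\df\{Z_{t(u)}\supseteq A\}$ and $q(u)\df\PP'(E_u)$. For an integer $n\ge N$ and $u\in[n,n+1]$, let $Z^n_u$ be the set of heavy flows without renewals in $(t(\theta n),t(u)]$. On $F$, the number $\theta n$ in this definition can be replaced by $b_n\df\max(\theta n,N)$. Define row vectors, indexed by the sets $S\supseteq A$, by
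\[
v^n_u(S)\df\PP'(E_u\cap\{Z^n_u=S\})=\PP'(E_{b_n}\cap\{Z^n_u=S\}),\qquad v_n\df v_n^n.
\]
We write $|\cdot|$ for the sum of the absolute values of the entries. Then $|v^n_u|=q(u)$, and $v_N$ is the unit vector at $H$. In Steps 1--3 we assume that $n\ge\max(N,1)$.

\emph{Step 1: a crude comparison.} Until its first renewal, a heavy flow has intensity at most $\beta/(1+t)$ at time $t$. Also $t(n)/t(\theta n)\le3e^{(1-\theta)n}$. Hence
\begin{equation}\label{crude}
q(b_n)\le\Bigl(\frac{1+t(n)}{1+t(b_n)}\Bigr)^{m\beta}q(n)\le Ce^{m\beta(1-\theta)n}q(n).
\end{equation}

\emph{Step 2: evolution on $[n,n+1]$.} Since $t'(u)=re^u$, for a.e.\ $u$ we have
\[
\frac{\mathrm d}{\mathrm du}v^n_u(S)=-\sum_{i\in S}J_i(S)+\sum_{j\in H\setminus S}J_j(S\cup\{j\}),
\]
where
\[
J_i(S)\df\EE'\bigl[re^u\lambda_i(X_{t(u)});\ E_{b_n}\cap\{Z^n_u=S\}\bigr].
\]
For $i\in Z^n_u$ we have $re^u-re^{\theta n}\le1+X^{(i)}_{t(u)}\le re^u$. So $re^u\lambda_i$ differs from $a_i$ by at most $Ce^{-(1-\theta)n}$. The Markov property at time $t(b_n)$ and Lemma \ref{aver} give
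\[
|J_i(S)-k_i(S)v^n_u(S)|\le Ce^{-(1-\theta)n}q(n)+C\bigl(t(u)-t(b_n)\bigr)^{-c_0}q(b_n).
\]
Here $t(u)-t(b_n)\ge e^n(u-n)$ and $c_0<1$. By variation of constants,
\begin{equation}\label{e1}
|v^n_u-v_ne^{(u-n)G}|\le Ce^{-(1-\theta)n}q(n)+Ce^{-c_0n}q(b_n).
\end{equation}

\emph{Step 3: new old flows.} Suppose that $F$ occurs and $Z^{n+1}_{n+1}\ne Z^n_{n+1}$. Then some heavy flow is renewed in $(t(b_n),t(n+1)]$, and its age at time $t(n+1)$ is at least
\[
t(n+1)-t(\theta(n+1))\ge(1-e^{\theta-1})e^n.
\]
By the Markov property at time $t(b_n)$ and \eqref{age},
\begin{equation}\label{e2}
|v_{n+1}-v^n_{n+1}|\le Ce^{-(\alpha-1)n}q(b_n).
\end{equation}

\emph{Step 4: a perturbed linear recurrence.} By \eqref{theta}--\eqref{e2}, there is $\varepsilon>0$ such that for $n\ge N$ and $s\in[0,1]$
\begin{gather}
v_{n+1}=v_ne^G+d_n,\qquad |d_n|\le Ce^{-\varepsilon n}|v_n|,\label{rec}\\
\bigl|\,q(n+s)-|v_ne^{sG}|\,\bigr|\le Ce^{-\varepsilon n}|v_n|.\label{inter}
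\end{gather}
For $n=0$ these estimates hold trivially with $C=2$. Iteration of \eqref{rec} gives
\begin{equation}\label{duh}
v_n=v_Ne^{(n-N)G}+\sum_{j=N}^{n-1}d_j\,e^{(n-1-j)G}.
\end{equation}

Put $z_n\df|v_n|/g(n-N)$. By Lemma \ref{matrix}, the entries of $e^{uG}$ are at most $Cg(u)$. Also $g(n-1-j)/g(n-N)\le e^{\kappa_A(j+1-N)}$. So the $j$-th term of the sum in \eqref{duh}, divided by $g(n-N)$, has norm at most $\varepsilon_jz_j$, where $\varepsilon_j\df Ce^{-\varepsilon j}(1+j)^m$. Thus
\[
z_n\le C+\sum_{j=N}^{n-1}\varepsilon_jz_j.
\]
Since $\sum_j\varepsilon_j<\infty$, the discrete Gronwall inequality gives $z_n\le C$, uniformly in $n$, $N$ and $x$. Taking $N=0$ and using the monotonicity of $q$, we obtain \eqref{qup}.

Dominated convergence in \eqref{duh} now shows that
\[
\frac{v_n}{g(n-N)}\to v_\infty\df\Bigl(v_N+\sum_{j\ge N}e^{\kappa_A(j+1-N)}d_j\Bigr)\Pi,\qquad |v_\infty-v_N\Pi|\le C\sum_{j\ge N}\varepsilon_j.
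\]
We have $v_\infty e^{sG}=e^{-\kappa_As}v_\infty$. Together with \eqref{inter}, this gives $q(u)/g(u-N)\to|v_\infty|$ as $u\to\infty$ through all real values. Note that $g(u-N)\sim(re^N)^{\kappa_A}h_A(t(u))$.

For $N=0$ this proves that the limit in \eqref{qlim} exists and is finite. The vector $v_N\Pi$ is the row of $\Pi$ with index $H$. It is non-zero and does not depend on $N$, so $v_\infty\ne0$ for large $N$. Since $q_A(x,t(u))\ge\PP_x(F)\,q(u)$, the limit is positive.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

We use induction on $|H\setminus S|$. The case $S=H$ is covered by Proposition \ref{P1}. Replacing $X$ by $X^S$, we may assume that $S=\emptyset\ne H$, so that $\pi_{S'}$ exists for all $S'\ne\emptyset$. If $|S'|\ge2$ and $j\in S'$, the induction hypothesis for $S'\setminus\{j\}$ gives $k_j(S')>1$. If also $k_i(\{i\})>1$ for all $i\in H$, then (E) holds, and Proposition \ref{P1} gives existence and convergence.

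Suppose now that $k_i(\{i\})\le1$ for some $i\in H$. Define a modified system $\widetilde X$ by
\[
\widetilde a_i=a_i+2,\qquad\widetilde a_j=a_j+2^{\beta+3}\,\mathbf 1\{x_i<1\}\quad(j\in H\setminus\{i\}),
\]
leaving the light flows unchanged. It satisfies Assumptions 1--3 with other constants. We check that it satisfies (E).

If $i\in S'$, the system frozen at $S'$ is unchanged, and all the indices $\widetilde k_j(S')$ exceed $1$. Let $i\notin S'$, and suppose that $\widetilde\pi_{S'}$ exists. After a renewal, flow $i$ stays without renewals for time $v$ with a probability between $(1+v)^{-\beta-2}$ and $(1+v)^{-2}$. So by \eqref{palm},
\[
\widetilde\pi_{S'}\{x_i<1\}\ge\int_0^1(1+v)^{-\beta-2}\dd v\Big/\int_0^\infty(1+v)^{-2}\dd v\ge2^{-\beta-2}.
\]
Hence $\widetilde k_j(S')\ge2$ for all $j\in S'$. Thus every index of $\widetilde X$ exceeds $1$ as soon as it is defined. Going down from $H$ and using Proposition \ref{P1} at each step, we see that all $\widetilde\pi_{S'}$ exist. So $\widetilde X$ satisfies (E).

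We have $\widetilde\kappa_{\{i\}}\le k_i(\{i\})+2\le3$. By \eqref{qlim}, $\liminf_{t\to\infty} t^3\,\widetilde q_i(x,t)>0$. If $x_i\ge1$, then up to time $W_i$ the two systems differ only by an independent additional renewal of flow $i$, with intensity $2/(1+x_i+t)$. Therefore
\[
q_i(x,t)=\Bigl(\frac{1+x_i+t}{1+x_i}\Bigr)^2\,\widetilde q_i(x,t),
\]
and $\EE_xW_i=\infty$. Since $q_i(x,1)>0$ always, $\EE_xW_i=\infty$ for every $x\in\XX$.

If $\pi$ existed, \eqref{palm} would give $1=\int\lambda_i(y)\,\EE_{y_{[i]}}W_i\;\pi(\mathrm dy)$. But this integral is either $0$ or $\infty$. \qed

\section{About the exact convergence rate}

\subsection{Proof of Theorem \ref{T2}}

By Theorem \ref{T1}, (E) holds, and $1<\alpha<\kappa$. Put $h(t)\df t^{-\kappa}(1+\ln t)^{\ell-1}$. For each $A$, either $h_A=h$ or $h_A=o(h)$. If $i_0$ belongs to the smallest set of a longest minimizing chain, then $h_{\{i_0\}}=h$.

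\medskip
\emph{Step 1: a flow which has just been renewed.} Let $i\in H$, $y_i=0$, $r=M(y)$ and $t\ge1$. By \eqref{surv}, $q_i(y,t)\le Ct^{-\alpha}$. For $t>r$ we apply the Markov property at time $r$. On $\{W_i>r\}$ we have $r\le M(X_r)\le2r$, so $1+(t-r)/M(X_r)$ lies in $[t/(2r),t/r]$. By \eqref{qup},
\[
q_i(y,t)\le Cr^{-\alpha}h(t/r)\qquad(t>r).
\]
Use the first bound for $t\le r$ and the second one for $t>r$. For all $t\ge1$ and each fixed $p\in[\alpha,\kappa)$ we get
\begin{equation}\label{new}
q_i(y,t)\le C_p\,M(y)^{p-\alpha}t^{-p},\qquad q_i(y,t)\le C\,M(y)^{\kappa-\alpha}h(t).
\end{equation}

\emph{Step 2: moments of $\pi$.} By \eqref{palm},
\begin{equation}\label{marg}
\pi\{x_i>t\}=\int_t^\infty\!\!\int\lambda_i(y)\,q_i(y_{[i]},v)\,\pi(\mathrm dy)\dd v.
\end{equation}
Let $p^*\df\sup\{s\ge0:\int M^s\dd\pi<\infty\}$; it is positive by \eqref{pitail}. Take $p$ with $\alpha\le p<\min(p^*+\alpha,\kappa)$. Since $M(y_{[i]})\le M(y)$, formulas \eqref{new} and \eqref{marg} give $\pi\{M>t\}=O(t^{1-p})$. Hence $p^*\ge\min(p^*+\alpha-1,\kappa-1)$. As $\alpha>1$, it follows that $p^*\ge\kappa-1$. In particular,
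\begin{equation}\label{mom}
\int M^{\kappa-\alpha}\dd\pi<\infty.
\end{equation}

\emph{Step 3: the largest stationary age.} Put $\psi(t)\df\pi\{M>1+t\}$. There are no simultaneous renewals, so under $\pi$ the ages are a.s.\ distinct. Suppose that $X^{(i)}_0=0$ and $W_i>v$. Then at time $v$ flow $i$ is strictly the oldest heavy flow if and only if $Z_v=\{i\}$. So \eqref{palm} gives
\begin{equation}\label{psi}
\psi(t)=\sum_{i\in H}\int_t^\infty\!\!\int\lambda_i(y)\,\PP_{y_{[i]}}\{Z_v=\{i\}\}\,\pi(\mathrm dy)\dd v.
\end{equation}
By inclusion--exclusion, $\PP_z\{Z_v=\{i\}\}=\sum_{A\ni i}(-1)^{|A|-1}q_A(z,v)$. By \eqref{qlim}, the limit
\[
f_i(z)\df\lim_{v\to\infty}\PP_z\{Z_v=\{i\}\}/h(v)
\]
exists. This probability is at most $q_i(z,v)$, so \eqref{new} and \eqref{mom} justify dominated convergence in the inner integral of \eqref{psi}. Since $\int_t^\infty h(v)\dd v\sim th(t)/(\kappa-1)$, we obtain
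\begin{equation}\label{K}
\lim_{t\to\infty}\frac{\psi(t)}{th(t)}=K\df\frac1{\kappa-1}\sum_{i\in H}\int\lambda_i(y)f_i(y_{[i]})\,\pi(\mathrm dy)<\infty.
\end{equation}
We have $\psi(t)\ge\pi\{x_{i_0}>t\}$, and $\int\lambda_{i_0}\dd\pi>0$ by \eqref{palm}. So \eqref{marg}, \eqref{qlim} and Fatou's lemma show that $K>0$.

Finally, $\{\sigma>t\}=\{M(X_t)\ge1+t\}$, and $\psi$ is continuous by \eqref{psi}. Hence
\begin{equation}\label{sigpsi}
\PP_\pi\{\sigma>t\}=\psi(t)\qquad(t>0).
\end{equation}

\emph{Step 4: the lower bound.} Fix $x\in\XX$. The set $\{M>M(x)+t\}$ has $\Pt^x_t$-measure zero. So
\[
\|\Pt^x_t-\pi\|\ge\psi(t+M(x)-1)\sim\psi(t).
\]

\emph{Step 5: the upper bound.} Fix $p\in(\kappa-1,\kappa)$. By \eqref{qup}, $\sup_y\PP_y\{\sigma>uM(y)\}\le Ch(1+u)=o(u^{-p})$. So \eqref{cpl} holds with this $p$. Fix $\varepsilon\in(0,1)$, and split the integral in the inequality
\[
\|\Pt_t^x-\pi\|\le\int\|\Pt^x_t-\Pt^y_t\|\,\pi(\mathrm dy)
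\]
according to whether $M(y)\le\varepsilon t$ or not.

By \eqref{K}, $\int_{\{M\le z\}}M^p\dd\pi\le Cz^{p+1}h(z)$ for $z\ge1$. So by \eqref{cpl} the set $\{M\le\varepsilon t\}$ contributes at most
\[
Ct^{-p}\Bigl(M(x)^p+\int_{\{M\le\varepsilon t\}}M^p\dd\pi\Bigr)\le\bigl(C\varepsilon^{p+1-\kappa}+o(1)\bigr)\psi(t),
\]
where $C$ does not depend on $\varepsilon$.

For the other states, run both processes up to time $s=(1-\varepsilon)t$, and then apply \eqref{cpl}. By \eqref{ageM} and \eqref{sig},
\begin{align*}
\|\Pt^x_t-\Pt^y_t\|&\le\PP_x\{M(X_s)>\sqrt t\}+\PP_y\{M(X_s)>\sqrt t\}+C(\varepsilon\sqrt t)^{-p}\\
&\le\PP_y\{\sigma>s\}+o(1),
\end{align*}
uniformly in $y$. For fixed $\varepsilon$ we have $\pi\{M>\varepsilon t\}=O(\psi(t))$. So by \eqref{sigpsi} these states contribute at most $\psi((1-\varepsilon)t)+o(\psi(t))$. Altogether,
\[
\limsup_{t\to\infty}\frac{\|\Pt^x_t-\pi\|}{\psi(t)}\le(1-\varepsilon)^{1-\kappa}+C\varepsilon^{p+1-\kappa}.
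\]
Let $\varepsilon\to0$. Together with Step 4 and \eqref{K}, this proves the theorem. \qed

\begin{remark}
The mere existence of limits at infinite ages cannot replace Assumption 3. Take $m=1$ and $a_1(x)=3-1/\ln(e+x)$, so that $\kappa=3$ and $\ell=1$. The stationary tail of the age is of order $t^{-2}\ln t$. By the argument of Step 4, the distance to stationarity is at least of this order. \tri
\end{remark}

\subsection{Which rates are possible}

\begin{corollary}[Modulation without feedback]\label{C2}
In the setting of Theorem \ref{T2}, suppose that each $a_i$ depends only on $x_1,\dots,x_i$. Then $\kappa=\min_{i\in H}k_i(\{i\})$ and $\ell=1$. \tri
\end{corollary}

\begin{proof}
Let $|S|\ge2$ and $i=\min S$. The flows $1,\dots,i-1$ form an autonomous system, which is the same in $X^S$ and in $X^{\{i\}}$. Its stationary distribution is unique by Lemma \ref{minor}. Hence $k_i(S)=k_i(\{i\})$, and $k(S)>k(\{i\})$.
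\end{proof}

With feedback, the indices can be prescribed freely.

\begin{theorem}\label{T3}
Let $H=I$ and $b>1$, and let numbers $b_i(S)>b$ be given for all $i\in S\subseteq I$. Then there is a completely ergodic system which satisfies Assumptions 1--3 with $\varphi(s)=b/(1+s)$ and has $k_i(S)=b_i(S)$ for all $i\in S\subseteq I$.

A pair $(\kappa,\ell)$, with $\ell$ a positive integer, occurs in Theorem \ref{T2} for some system of $m$ flows if and only if $\ell\le m$ and $\ell<\kappa$. \tri
\end{theorem}

\begin{proof}
Fix $D>\max b_i(S)$. For $R>0$ put $O(x)\df\{j:x_j>R\}$. Let $a_i(x)=c_i(O(x))$ if $i\in O(x)$, and $a_i(x)=b$ otherwise, where the numbers $c_i(O)\in[b,D]$ are to be chosen. For any such choice, Assumptions 1--3 hold, and the system is completely ergodic by Corollary \ref{C1}. By \eqref{palm}, $\pi_S\{x_j>R\}\le D\int_R^\infty(1+v)^{-b}\dd v$ for $j\notin S$. So $p_S\df\pi_S\{O=S\}\ge1-\varepsilon_R$, where $\varepsilon_R\to0$ as $R\to\infty$, uniformly in the choice of the $c_i(O)$.

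For $i\in S$ we have
\[
k_i(S)=p_S\,c_i(S)+\int_{\{O\ne S\}}a_i\dd\pi_S.
\]
The distribution $\pi_S$ and the last integral depend only on the numbers $c_j(O)$ with $O\supsetneq S$. So, going down from $I$, we can solve the equation $k_i(S)=b_i(S)$ for $c_i(S)$. The solution lies between $b_i(S)-D\varepsilon_R$ and $b_i(S)/(1-\varepsilon_R)$. It belongs to $[b,D]$ if $R$ was chosen large enough. This proves the first statement.

In Theorem \ref{T2}, the largest set of a minimizing chain of length $\ell$ has at least $\ell$ elements, and each of its indices exceeds $1$. Hence $\ell\le m$ and $\ell<\kappa$. Conversely, for such a pair take $b\in(1,\kappa/\ell)$, put $b_i(S)=\kappa/|S|$ for $|S|\le\ell$, and put $b_i(S)=\kappa$ for $|S|>\ell$. The minimizing sets are then exactly the non-empty sets with at most $\ell$ elements.
\end{proof}

\section{Application to reliability systems}

Consider two elements, each of which is replaced immediately after a failure. Suppose that a recently installed element puts an additional load on its partner:
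\[
\lambda_1(x)=\frac1{1+x_1}\Bigl(b+\frac c{1+x_2}\Bigr),\qquad
\lambda_2(x)=\frac1{1+x_2}\Bigl(b+\frac c{1+x_1}\Bigr),\qquad b>1,\ c\ge0.
\]
The best lower envelope is $\varphi(s)=b/(1+s)$ for every $c$. For $b>2$, the estimate of \cite{Z20} is therefore $O(t^{1-k})$ with any $k\in[2,b)$.

The system is completely ergodic by Corollary \ref{C1}. If one element is frozen, the age of the other one has the stationary density $(b-1)(1+s)^{-b}$. Hence
\[
k(\{1\})=k(\{2\})=b+\frac{c(b-1)}b,\qquad k(\{1,2\})=2b.
\]
Put $c_*\df b^2/(b-1)$. By Theorem \ref{T2}, for some $K=K(b,c)\in(0,\infty)$,
\[
\|\Pt^x_t-\pi\|\sim K\times
\begin{cases}
t^{\,1-b-c(b-1)/b},& c<c_*,\\
t^{\,1-2b}\ln t,& c=c_*,\\
t^{\,1-2b},& c>c_*.
\end{cases}
\]
So stronger dependence improves the exponent only up to the threshold $c_*$. Beyond it, the rate is determined by the two elements growing old together. For example, if $b=3$ and $c>9/2$, the exact order is $t^{-5}$, while the estimate from the envelope does not reach $t^{-2}$.

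As a second example, let flow $1$ be a Poisson flow of shocks with rate $\gamma$. Let an element fail with intensity $(b+ce^{-x_1})/(1+x_2)$, where $b>0$ and $c\ge0$. Here $H=\{2\}$ and $k(\{2\})=b+c\gamma/(1+\gamma)$. By Theorem \ref{T1}, a stationary distribution exists if and only if $k(\{2\})>1$. In that case the exact order of convergence is $t^{1-k(\{2\})}$. This includes systems with $b\le1$, for which the lifetime defined by the lower envelope has infinite mean.

\section{Conclusion}

For completely ergodic systems with at least one heavy flow, under Assumptions 1--3, the order of convergence is determined by finitely many stationary averages in smaller systems. The result is asymptotic, and it does not give a numerical bound at a fixed time. We have not treated systems in which $\pi_S$ fails to exist for some non-empty $S$. Their ergodicity and convergence rate are left open here.

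\end{document}
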